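# HOW MUCH UNIFORMITY THE PONTRYAGIN MAXIMUM PRINCIPLE NEEDS IN INFINITE DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

The nonseparation theorem of Krastanov and Ribarska requires tangency to be uniform on bounded sets of directions. We give an exact criterion for arbitrary families of uniform tangent sets to force nonseparation. Suppose that uniformity is required only along bounded sequences converging in a Hausdorff locally convex topology coarser than the norm topology. In a separable Banach space, the theorem then survives exactly when the new requirement is equivalent to the old one. For the weak topology of an arbitrary Banach space, it survives exactly when the space is reflexive. For the weak topology and quasisolid cones, it survives exactly when the space contains no copy of $l_1$. The counterexamples carry over to the maximum principle. In $l_2$, the principle also fails under the finite codimensionality condition if the Fréchet derivative of the dynamics is only strongly continuous.

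**2020 Mathematics Subject Classification:** 49K27, 49J52, 46B10, 46N10.

**Key words:** uniform tangent set, nonseparation of sets, reflexivity, Pontryagin maximum principle.

**1. Introduction.** Geometric proofs of the maximum principle rest on nonseparation theorems. Two sets $A$, $B$ in a Banach space $X$ are *locally separated* at $x_0$ if $x_0$ is an isolated point of $A\cap B$. Two convex cones are *strongly transversal* if $C^A-C^B=X$ and $C^A\cap C^B\neq\{0\}$. In finite dimensions, strongly transversal approximating cones exclude local separation when both are Clarke cones or both are Boltyanskii cones (cf. [19]). Bressan [5] showed that the two kinds cannot be mixed.

In $l_2$ the statement for Clarke cones fails, as the Hilbert cube and a suitable ray show [12]. Krastanov and Ribarska recovered it by requiring the approximation to be uniform over all directions of norm at most one (Theorem 2.6 in [12]; cf. also [13], [15]). From this they derived a multiplier rule and a maximum principle. Later the cones were replaced by two bounded uniform tangent sets such that the closed convex hull of their difference contains a ball about the origin (cf. [1], [2]).

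Clarke tangency is automatically uniform on compact sets of directions. Thus compact sets are too few and bounded sets are enough. The classes in between arise naturally. For instance, a smooth Lipschitz superposition operator on $L^1[0,1]$ is differentiable uniformly on weakly compact sets of directions, but in general not on bounded sets. We ask whether such intermediate uniformity suffices.

Theorem 2.5 answers this by a dual criterion, valid for arbitrary families of uniform tangent sets in any Banach space. We then consider uniformity along bounded sequences of directions that converge in a Hausdorff locally convex topology $\tau$ coarser than the norm topology. Our main result, Theorem 3.5, says that in separable spaces no relaxation of this kind is possible: if the nonseparation theorem holds for such cones, then all of them are already uniform. In $c_0$, $L^1[0,1]$ and $C[0,1]$ the theorem fails for every $\tau$. For the weak topology separability is not needed, and Theorem 3.7 characterizes reflexive spaces and spaces without $l_1$.

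The same two classes of spaces govern the coincidence of weak Hadamard and Fréchet differentiability for Lipschitz and for convex functions, respectively [4]. Those results are the closest antecedent of Theorem 3.7, and we share with them the use of Ørno's theorem [18]. The sufficiency part of Theorem 2.5 follows the standard proof of the extremal principle (cf., for example, [7]). We also use the triangular sequences of James [10] and the fixed point free map of Kakutani [11].

Section 2 contains the criterion and Section 3 treats the topologies $\tau$. Section 4 transfers the counterexamples to optimal control. It also gives a system in $l_2$ that violates the maximum principle although its cones are Clarke and Boltyanskii cones at the same time.

**2. A criterion for non-separation.** Throughout, $X$ is a real Banach space with closed unit ball $\bar{\mathbf B}$. We write $d_S$ for the distance to a set $S$, $\hat T_S(x_0)$ for the Clarke tangent cone and $\partial$ for the Clarke subdifferential.

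**Definition 2.1** ([12]). *Let $S\subset X$ be closed and $x_0\in S$. A bounded set $D$ is a uniform tangent set to $S$ at $x_0$ if every $\varepsilon>0$ admits $\delta>0$ with the following property: whenever $v\in D$ and $x\in S\cap(x_0+\delta\bar{\mathbf B})$, the set $x+t(v+\varepsilon\bar{\mathbf B})$ meets $S$ for all sufficiently small $t\ge0$. A cone $C$ is a uniform tangent cone if $C\cap\bar{\mathbf B}$ is a uniform tangent set.*

We use the following known facts.

(U1) A bounded set $D$ is a uniform tangent set if and only if for every $\varepsilon>0$ there is $\delta>0$ such that
$$d_S(x+tv)\le\varepsilon t\quad\text{for all } v\in D,\ x\in S\cap(x_0+\delta\bar{\mathbf B}),\ t\in[0,\delta]$$
([3]; cf. Theorem 2.3 in [2]).

(U2) Every uniform tangent set lies in the closed convex cone $\hat T_S(x_0)$. Conversely, a finite $\varepsilon$-net shows that every relatively compact subset of $\hat T_S(x_0)$ is a uniform tangent set. If $S$ is convex, then $\hat T_S(x_0)$ is the closed cone generated by $S-x_0$.

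(U3) Every bounded subset of a closed convex cone is a uniform tangent set to that cone at the origin.

(U4) If $C_1$, $C_2$ are convex cones with $C_1-C_2=X$, then by Baire's theorem the closure of $(C_1\cap\bar{\mathbf B})-(C_2\cap\bar{\mathbf B})$ is a neighborhood of the origin.

**Definition 2.2.** *Let $\mathcal D^A$ and $\mathcal D^B$ be families of nonempty bounded subsets of $X$. A sequence $(f_n)$ of norm one functionals separates these families if*
$$\limsup_{n\to\infty}\ \sup_{v\in D}f_n(v)\le0\quad(D\in\mathcal D^A),\qquad \liminf_{n\to\infty}\ \inf_{v\in D}f_n(v)\ge0\quad(D\in\mathcal D^B).$$

We need two lemmas.

**Lemma 2.3.** *Let $D$ be a uniform tangent set to $S$ at $x_0$, let $x_n\to x_0$ and let $\xi_n\in\partial d_S(x_n)$. Then $\limsup_n\sup_{v\in D}\xi_n(v)\le0$.*

**Proof.** Fix $\varepsilon>0$ and take $\delta$ from (U1). Let $\|y-x_0\|<\delta/3$. The points of $S$ that almost realize $d_S(y)$ lie in $x_0+\delta\bar{\mathbf B}$. Hence $d_S(y+tv)\le d_S(y)+\varepsilon t$ for $v\in D$ and $t\in[0,\delta]$. So the Clarke derivative of $d_S$ at $y$ in each direction $v\in D$ is at most $\varepsilon$. □

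The next lemma turns a sequence of functionals into a "half-space" whose normal rotates slowly as the origin is approached.

**Lemma 2.4.** *For every sequence $(f_n)$ of norm one functionals there is a closed set $S\ni0$ such that*

(*i*) *$S\cap(-S)=\{0\}$, and no nonzero point of $S$ is annihilated by all the $f_n$;*

(*ii*) *every bounded set $D$ with $\limsup_n\sup_{v\in D}f_n(v)\le0$ is a uniform tangent set to $S$ at $0$.*

**Proof.** For unit vectors $f,g,h$, the identity $2f=(f+g)+(f+h)-(g+h)$ shows that one of the three sums has norm at least $2/3$. By Ramsey's theorem we may pass to a subsequence with $\|f_n+f_m\|\ge2/3$ for $n\ne m$. Then, for $\theta\in[0,1]$,
$$\|(1-\theta)f_n+\theta f_{n+1}\|\ge\max\{|1-2\theta|,\ 1/3-|1-2\theta|\}\ge1/6 .$$

Define $\phi:(0,\infty)\to X^*$ by $\phi(e^{-n^2})=f_n$. Let $\phi$ be affine in $\ln r$ between consecutive nodes and equal to $f_1$ for $r\ge e^{-1}$. Then $1/6\le\|\phi(r)\|\le1$ and
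$$\|\phi(r)-\phi(r')\|\le\frac1n\,|\ln r-\ln r'|\qquad\text{for } r,r'\le e^{-n^2}.\tag{1}$$
Put $h(0)=0$ and
$$h(x)=\langle\phi(\|x\|),x\rangle+\|x\|^2\quad(x\ne0),\qquad S=\{x:\ h(x)\le0\}.$$
The function $h$ is continuous, so $S$ is closed. We have $h(x)+h(-x)=2\|x\|^2$, and $h(x)=\|x\|^2$ on the common kernel of the $f_n$. This proves (*i*).

Let $D$ be as in (*ii*) and $\varepsilon\in(0,1)$. Put $K=1+\sup_{v\in D}\|v\|$ and $\eta=\varepsilon/28$. For each $r>0$ choose a unit vector $u_r$ with $\langle\phi(r),u_r\rangle\ge1/7$. Take $n$ so large that $f_k\le\eta$ on $D$ for all $k\ge n$, and that $\delta:=e^{-n^2}/2$ satisfies $K/n+2\delta K<\eta$. For $v\in D$ and $r\le\delta$, the vector $w_r=v-\frac\varepsilon2u_r$ belongs to $v+\varepsilon\bar{\mathbf B}$, and
$$\|w_r\|\le K,\qquad\langle\phi(r),w_r\rangle\le\eta-\varepsilon/14=-\eta .$$

Let $x\in S$ and $0<r:=\|x\|\le\delta$. With $x_t=x+tw_r$ we have
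$$h(x_t)-h(x)=t\langle\phi(r),w_r\rangle+\langle\phi(\|x_t\|)-\phi(r),x_t\rangle+\|x_t\|^2-r^2 .$$
By (1),
$$\limsup_{t\downarrow0}\frac{h(x_t)-h(x)}t\le-\eta+\frac Kn+2\delta K<0 .$$
Hence $x_t\in S$ for small $t$.

It remains to consider $x=0$. If $\|v\|\le\varepsilon$, then $0\in t(v+\varepsilon\bar{\mathbf B})$ for all $t$. Otherwise $\varepsilon/2\le\|w_t\|\le K$, and for $t\le\delta$
$$h(tw_t)/t\le-\eta+K\,\big\|\phi(t\|w_t\|)-\phi(t)\big\|+tK^2 .$$
By (1) the right-hand side tends to $-\eta$ as $t\downarrow0$. Hence $tw_t\in S$ for small $t$. □

**Theorem 2.5.** *Let $\mathcal D^A$, $\mathcal D^B$ be families of nonempty bounded subsets of $X$, and let $C^A$, $C^B$ be the closed convex cones generated by their unions. The following are equivalent:*

(*i*) *whenever the members of $\mathcal D^A$ and $\mathcal D^B$ are uniform tangent sets to closed sets $A$ and $B$, respectively, at a common point $x_0$, the sets $A$ and $B$ are not locally separated at $x_0$;*

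(*ii*) *$C^A\cap C^B\ne\{0\}$, and no sequence separates $\mathcal D^A$ and $\mathcal D^B$.*

**Proof.** If $C^A\cap C^B=\{0\}$, then $A=C^A$ and $B=C^B$ violate (*i*) by (U3). If $(f_n)$ separates the families, then $A=S$ and $B=-S$ from Lemma 2.4 violate (*i*). Thus (*i*) implies (*ii*).

Conversely, let $v_0\in C^A\cap C^B$ be a unit vector, and suppose that $A$, $B$ as in (*i*) are locally separated at $x_0=0$. We construct a separating sequence. By (U2), $v_0$ is a Clarke tangent to both sets. So there are $t_n\downarrow0$, $a_n'\in A$ and $b_n'\in B$ with
$$\|a_n'-t_nv_0\|+\|b_n'-t_nv_0\|\le t_n/(4n).$$
Apply Ekeland's principle [8] to $\|a-b\|$ on $A\times B$ with the sum metric. We obtain a pair $(a_n,b_n)$, at distance at most $t_n/4$ from $(a_n',b_n')$, which minimizes
$$\Psi_n(a,b)=\|a-b\|+\tfrac1n\big(\|a-a_n\|+\|b-b_n\|\big)$$
on $A\times B$. Both $a_n$ and $b_n$ lie within $t_n/2$ of $t_nv_0$. They are therefore nonzero and tend to $0$, so local separation gives $a_n\ne b_n$ for large $n$.

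The function $\Psi_n$ is $2$-Lipschitz. By exact penalization (Proposition 2.4.3 in [6]), $(a_n,b_n)$ minimizes $\Psi_n(a,b)+2d_A(a)+2d_B(b)$ on $X\times X$. The subgradients of the norm at $a_n-b_n\neq0$ have norm one. Hence the sum rule gives $f_n\in X^*$, $\xi_n\in\partial d_A(a_n)$ and $\zeta_n\in\partial d_B(b_n)$ with
$$\|f_n\|=1,\qquad\|f_n-2\xi_n\|\le1/n,\qquad\|f_n+2\zeta_n\|\le1/n .$$
By Lemma 2.3, $(f_n)$ separates the two families. □

**Remark 2.6.** If $C^A$, $C^B$ are strongly transversal closed convex cones, then by (U4) no sequence separates $\{C^A\cap\bar{\mathbf B}\}$ and $\{C^B\cap\bar{\mathbf B}\}$. This recovers the nonseparation theorem of [12] for such cones. By (U4) they also satisfy its hypotheses (A1) and (A2), so the counterexamples below apply to that theorem as stated.

**3. Uniformity along convergent sequences.** In this section $\tau$ is a Hausdorff locally convex topology on $X$, coarser than or equal to the norm topology. The weak topology is denoted by $w$.

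**Definition 3.1.** *A closed convex cone $C$ is a $\tau$-uniform tangent cone to $S$ at $x_0$ if $\{v_m:m\ge1\}$ is a uniform tangent set for every bounded sequence $(v_m)\subset C$ that is $\tau$-convergent in $X$. The space $X$ has property $(N_\tau)$ if two closed sets with strongly transversal $\tau$-uniform tangent cones at a common point are never locally separated at that point.*

For the norm topology, $\tau$-uniformity means that $C\subset\hat T_S(x_0)$. For $\tau=w$ it means that every weakly compact subset of $C$ is a uniform tangent set, by (U1) and the Eberlein–Šmulian theorem.

**Definition 3.2.** *A $\tau$-counterexample consists of a compact convex set $A$, a closed set $B$ with $A\cap B=\{0\}$, and $\tau$-uniform tangent cones $C^A=\hat T_A(0)$ and $C^B$ to these sets at $0$, such that $C^A-C^B=X$ and $C^A\cap C^B$ is not contained in a ray.*

A $\tau$-counterexample clearly violates $(N_\tau)$. The next two lemmas give two ways to construct one.

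**Lemma 3.3.** *Let $(f_n)\subset X^*$ satisfy $\inf_n\|f_n\|>0$ and tend to zero uniformly on every bounded $\tau$-convergent sequence. Then there is a $\tau$-counterexample in which $C^A$ is a line and $C^B=X$.*

**Proof.** Constant sequences show that $(f_n)$ is weak\* null. Take $e\in X$ and $e^*\in X^*$ with $e^*(e)=1$. Replace $f_n$ by $f_n-f_n(e)e^*$, discard finitely many terms and normalize. The hypotheses still hold, and now $f_n(e)=0$. Let $B$ be the set given by Lemma 2.4. Then $X$ is a $\tau$-uniform tangent cone to $B$, and $B$ meets the segment $A=[-e,e]$ only at $0$. □

**Lemma 3.4.** *Let $x^{**}\in X^{**}$. Assume that*

(*a*) *there is a weak\* null sequence $(g_m)\subset X^*$ with $x^{**}(g_m)=1$ for all $m$;*

(*b*) *there are $\tau$-continuous linear functionals $h_1,h_2,\dots$ such that no $x\in X$ satisfies $h_j(x)=x^{**}(h_j)$ for all $j$.*

*Then there is a $\tau$-counterexample in which $B=C^B$ is a closed convex cone.*

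**Proof.** *Step 1: triangular sequences.* Put $L=\|x^{**}\|+1$. We construct a weak\* null sequence $(f_k)$ with $x^{**}(f_k)=1$, and vectors $s_n$ with $\|s_n\|\le L$, such that
$$f_k(s_n)=1\ \ (k\le n),\qquad f_k(s_n)=0\ \ (k>n),\qquad h_j(s_n)=x^{**}(h_j)\ \ (j\le n).\tag{2}$$

Start with $f_1=g_1$. Given $f_1,\dots,f_k$, Helly's lemma provides $s_k$ of norm at most $L$ that agrees with $x^{**}$ on $f_1,\dots,f_k,h_1,\dots,h_k$. The matrix $(f_j(s_i))_{i,j\le k}$ is triangular with unit diagonal. So for each $m$ there is a unique $\lambda_m\in\operatorname{span}\{f_1,\dots,f_k\}$ that agrees with $g_m$ at $s_1,\dots,s_k$, and $\|\lambda_m\|\to0$ as $m\to\infty$. Put
$$f_{k+1}=\frac{g_m-\lambda_m}{1-x^{**}(\lambda_m)},$$
where $m$ exceeds the indices used before and is so large that $\|f_{k+1}-g_m\|\le1/k$. The resulting sequences have the required properties.

*Step 2: the cone $C^A$.* Let $l_1^+$ be the positive cone of $l_1$. Put $Ja=\sum_na_ns_n$ and $C^A=J(l_1^+)$. By (2), for $a\in l_1^+$,
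$$f_k(Ja)=\sum_{n\ge k}a_n,\qquad h_j(Ja)=\sum_{n<j}a_n\big(h_j(s_n)-x^{**}(h_j)\big)+\|a\|_1\,x^{**}(h_j).\tag{3}$$

We claim that every bounded $\tau$-convergent sequence $v_m=Ja^m$, with $a^m\in l_1^+$, has a subsequence converging in norm to a point of $C^A$. Let $v$ be its $\tau$-limit. The numbers $\|a^m\|_1=f_1(v_m)$ are bounded. Along a subsequence, $a^m\to a\in l_1^+$ coordinatewise and $\|a^m\|_1\to\|a\|_1+c$ for some $c\ge0$. Passing to the limit in (3) gives
$$h_j(v-Ja)=c\,x^{**}(h_j)\quad\text{for all } j .$$
By (*b*), $c=0$. Hence $a^m\to a$ in $l_1$ and $v_m\to Ja$ in norm, as claimed.

Consequently $C^A$ is closed, and every bounded $\tau$-convergent sequence in $C^A$ is relatively norm compact. The set
$$A=\{Ja:\ 0\le a_n\le4^{-n}\text{ for all }n\}$$
is compact and convex, and the closed cone that it generates is $C^A$. By (U2), $C^A=\hat T_A(0)$ is a $\tau$-uniform tangent cone to $A$.

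*Step 3: the cone $B$.* Put $N=\sup_k\|f_k\|$, $\gamma=1/(L(N+1)+1)$ and
$$B=C^B=\{x\in X:\ f_k(x)\ge\gamma2^{-k}\|x\|\text{ for all }k\}.$$
This is a closed convex cone, so by (U3) it is a $\tau$-uniform tangent cone to itself. If $x\in A\cap B$, then $\gamma2^{-k}\|x\|\le f_k(x)\le\frac43\,4^{-k}$ for all $k$. Hence $x=0$.

Let $x\in X$. The numbers $t_k=\sup_{j\ge k}|f_j(x)|+2^{-k}\|x\|$ decrease to zero. Put $a_k=t_k-t_{k+1}$. Then $a\in l_1^+$, $f_k(Ja)=t_k$ and $\|Ja-x\|\le Lt_1+\|x\|\le\|x\|/\gamma$. Therefore
$$f_k(Ja-x)\ge2^{-k}\|x\|\ge\gamma2^{-k}\|Ja-x\| ,$$
that is, $Ja-x\in B$. This proves $C^A-C^B=X$.

Finally, let $z=\sum_n2^{-n}s_n$. The vectors $z$ and $z+s_1$ are linearly independent, as $f_1$ and $f_2$ show. Their norms are at most $2L\le2/\gamma$, and $f_k\ge2^{1-k}$ at both of them. Hence both lie in $C^A\cap C^B$. □

We can now prove the main result.

**Theorem 3.5.** *Let $X$ be separable. The following are equivalent:*

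(*i*) *$X$ has property $(N_\tau)$;*

(*ii*) *every $\tau$-uniform tangent cone to a closed subset of $X$ is a uniform tangent cone;*

(*iii*) *every bounded sequence in $X$ has a $\tau$-convergent subsequence.*

*If these conditions fail, then $X$ contains a $\tau$-counterexample. The implications* (*iii*)$\Rightarrow$(*ii*)$\Rightarrow$(*i*) *hold without separability.*

**Proof.** Assume (*iii*), and let $C$ be $\tau$-uniform but not uniform for $S$ at $x_0$. By (U1) there are $\varepsilon>0$, points $x_m\in S$ tending to $x_0$, numbers $t_m\downarrow0$ and vectors $v_m\in C\cap\bar{\mathbf B}$ with $d_S(x_m+t_mv_m)>\varepsilon t_m$. A $\tau$-convergent subsequence of $(v_m)$ is a uniform tangent set, which contradicts (U1). Thus (*ii*) holds. Remark 2.6 shows that (*ii*) implies (*i*).

It remains to construct a $\tau$-counterexample when (*iii*) fails. Let $F\subset X^*$ be the space of $\tau$-continuous linear functionals.

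*Case 1: some $x^{**}\in X^{**}$ agrees on $F$ with no element of $X$.* The open sets $\{x:h(x)\ne x^{**}(h)\}$, $h\in F$, cover $X$. By separability, countably many of them cover $X$. This is condition (*b*) of Lemma 3.4.

Since $x^{**}\notin X$, its distance $d$ from $X$ is positive. Let $(x_i)$ be dense in $X$. The norm of $x^{**}$ on the annihilator of $\{x_1,\dots,x_m\}$ equals the distance from $x^{**}$ to the span of these vectors, so it is at least $d$. Choose $g_m$ in this annihilator with $x^{**}(g_m)=1$ and $\|g_m\|\le2/d$. The sequence $(g_m)$ is weak\* null, and Lemma 3.4 applies.

*Case 2: every $x^{**}\in X^{**}$ agrees on $F$ with an element $Px^{**}$ of $X$.* This element is unique because $F$ separates points. The map $P$ is continuous from the weak\* topology to $\sigma:=\sigma(X,F)$. So the image of the bidual unit ball is compact for $\sigma$, and it contains $\bar{\mathbf B}$. By separability, a countable subset of $F$ separates the points of $X$, so this compact set is metrizable.

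Take a bounded sequence with no $\tau$-convergent subsequence. Pass to a $\sigma$-convergent subsequence and subtract its limit. We obtain a bounded sequence $(z_n)$ that tends to zero for $\sigma$ but not for $\tau$. Along a further subsequence, $p(z_n)\ge1$ for some $\tau$-continuous seminorm $p$.

By the Hahn–Banach theorem there are linear functionals $g_n$ with $|g_n|\le p$ and $g_n(z_n)\ge1$. They are bounded in $X^*$, so we may assume that they converge weak\* to some $g$. Then $|g|\le p$, whence $g\in F$ and $g(z_n)\to0$. The functionals $f_n=g_n-g$ are weak\* null, and $\liminf_n\|f_n\|>0$ because $\liminf_nf_n(z_n)\ge1$.

If $v_m\to v$ for $\tau$, then
$$|f_n(v_m)|\le2p(v_m-v)+|f_n(v)| .$$
This estimate controls all large $m$, and weak\* convergence controls the finitely many others. Hence $\sup_m|f_n(v_m)|\to0$, and Lemma 3.3 applies to a tail of $(f_n)$. □

**Corollary 3.6.** *A separable Banach space has property $(N_\tau)$ for some $\tau$ if and only if it is isomorphic to a dual space. In particular, $c_0$, $L^1[0,1]$ and $C[0,1]$ contain a $\tau$-counterexample for every $\tau$.*

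**Proof.** Under $(N_\tau)$, Case 1 above is impossible. So the natural bounded injection $X\to F^*$ is onto, and hence an isomorphism. Conversely, the weak\* topology of a separable dual space satisfies (*iii*). The three spaces listed lack the Radon–Nikodým property, which every separable dual space has. □

For the weak topology in arbitrary spaces we use two known results.

(O) A Banach space contains no isomorphic copy of $l_1$ if and only if every sequence of functionals that tends to zero uniformly on weakly compact sets tends to zero in norm [18].

(G) If a nonreflexive Banach space contains no copy of $l_1$, then its dual contains a weak\* null sequence that is not weakly null (Corollary 3.1.11 in [9]).

Following [14], we call a closed convex cone *quasisolid* if it has nonempty interior in its closed linear span.

**Theorem 3.7.** *Let $X$ be an arbitrary Banach space.*

(*i*) *$X$ has property $(N_w)$ if and only if it is reflexive. Every nonreflexive space contains a $w$-counterexample.*

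(*ii*) *The assertion of $(N_w)$ holds for all pairs of quasisolid cones if and only if $X$ contains no copy of $l_1$.*

**Proof.** A reflexive space satisfies condition (*iii*) of Theorem 3.5, so it has $(N_w)$. If $X$ contains $l_1$, then (O) and Lemma 3.3 give a $w$-counterexample whose cones are subspaces, hence quasisolid.

Suppose that $X$ is nonreflexive and contains no copy of $l_1$. Take the sequence from (G), pass to a subsequence and rescale. We obtain $x^{**}$ and a weak\* null sequence $(g_m)$ with $x^{**}(g_m)=1$. Lemma 3.4 applies with $h_j=g_j$. This proves (*i*) and the "only if" part of (*ii*).

Now let $X$ contain no copy of $l_1$, and let $C^A$, $C^B$ be strongly transversal and quasisolid. By Theorem 2.5 it suffices to show that no sequence $(f_n)$ separates the two families of weakly convergent sequences in $C^A$ and in $C^B$. Suppose that one does. Since $C^A-C^B=X$, we have $\limsup_nf_n(x)\le0$ for every $x$, so $(f_n)$ is weak\* null.

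Let $E^A$ be the closed span of $C^A$. Choose $c$ and $\rho>0$ with $c+\rho(\bar{\mathbf B}\cap E^A)\subset C^A$. If $(z_m)\subset\rho(\bar{\mathbf B}\cap E^A)$ converges weakly, then $(c+z_m)$ and $(c-z_m)$ are weakly convergent sequences in $C^A$. Since $f_n(c)\to0$, it follows that $\sup_m|f_n(z_m)|\to0$. By the Eberlein–Šmulian theorem and (O), the restrictions $f_n|_{E^A}$ tend to zero in norm.

The same holds on the closed span $E^B$ of $C^B$. Since $E^A+E^B=X$, the open mapping theorem gives $\|f_n\|\to0$, a contradiction. □

**Remark 3.8.** In $c_0$, weakly uniform cones thus suffice when they are subspaces, but not in general. There one may take in Lemma 3.4 the summing basis and the coordinate functionals. Then $C^A$ is the cone of nonincreasing null sequences, and Step 2 reduces to Dini's theorem. We do not know whether separability can be removed from Theorem 3.5 for a general $\tau$.

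**4. Applications.** We consider problem (3)–(4) of [12] with zero generator, in a Banach space $Y$:
$$\varphi(x(T))\to\min,\qquad\dot x=f(t,x,u),\quad u(t)\in U,\quad x(0)=0,\quad x(T)\in S.\tag{4}$$
Controls are strongly measurable and $U$ is a separable complete metric space. In [12], $f$ is Fréchet differentiable in $x$, both $f$ and $f_x'$ are continuous in $(x,u)$, and $f_x'$ and $f(t,0,u)$ are bounded. Moreover, $f_x'$ is locally uniformly continuous in $x$, uniformly in $(t,u)$.

Let $\mathcal R$ be the reachable set at time $T$, and let $(\bar x,\bar u)$ be optimal. The *diffuse variations* are the values $\xi(T)$, as the control $u$ varies, of the solutions of
$$\dot\xi=f_x'(t,\bar x,\bar u)\xi+f(t,\bar x,u)-f(t,\bar x,\bar u),\qquad\xi(0)=0 .$$

Corollary 3.13 in [12] assumes that $C^{\mathcal R}$ and $C^S$ are uniform tangent cones to $\mathcal R$ and $S$ at $\bar x(T)$, and that $C^{\mathcal R}$ contains the diffuse variations. It also assumes the following condition, where $\tilde{\mathbf B}$ is the unit ball of $Y\times R$.

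(Q) For $C^{\tilde{\mathcal R}}=\{(v,\varphi'(\bar x(T))v):v\in C^{\mathcal R}\}$ and $C^{\tilde S}=C^S\times(-\infty,0]$, the closed convex hull of $(C^{\tilde{\mathcal R}}\cap\tilde{\mathbf B})-(C^{\tilde S}\cap\tilde{\mathbf B})$ has nonempty interior in its closed affine hull.

The conclusion includes the existence of a nontrivial pair $(\psi(\cdot),\psi^0)$ such that $\psi$ solves the adjoint equation, $\bar u(t)$ maximizes $\langle\psi(t),f(t,\bar x(t),\cdot)\rangle$ almost everywhere, and
$$\langle\psi(T)+\psi^0\varphi'(\bar x(T)),v\rangle\ge0\quad\text{for all }v\in C^S.\tag{5}$$
We say that the maximum principle *fails* if no such pair exists, even when $\psi^0$ is allowed to have either sign.

**Lemma 4.1.** *Let $C^{\mathcal R}$ be the closed convex cone generated by the diffuse variations, and let $C^S$ be a closed convex cone with $C^{\mathcal R}-C^S=Y$. Suppose that $\varphi\in Y^*$ takes both signs on $C^{\mathcal R}\cap C^S$. Then* (Q) *holds and the maximum principle fails.*

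**Proof.** Let $(y,\rho)\in Y\times R$, and write $y=v-v'$ with $v\in C^{\mathcal R}$ and $v'\in C^S$. Add to both $v$ and $v'$ a large multiple of a vector of $C^{\mathcal R}\cap C^S$ on which $\varphi$ is negative. We may thus assume $\varphi(v)\le\rho$. Then
$$(y,\rho)=(v,\varphi(v))-(v',\varphi(v)-\rho)\in C^{\tilde{\mathcal R}}-C^{\tilde S},$$
and (Q) follows from (U4).

Let $(\psi,\psi^0)$ satisfy the conditions of the maximum principle. For each diffuse variation, the adjoint equation and the maximum condition give
$$\langle\psi(T),\xi(T)\rangle=\int_0^T\langle\psi,f(t,\bar x,u)-f(t,\bar x,\bar u)\rangle\,dt\le0 .$$
So $\psi(T)\le0$ on $C^{\mathcal R}$. By (5), $\psi^0\varphi\ge0$ on $C^{\mathcal R}\cap C^S$, which forces $\psi^0=0$. Then $\psi(T)\le0$ on $C^{\mathcal R}-C^S=Y$. Hence $\psi(T)=0$ and $\psi\equiv0$. □

**Theorem 4.2.** *Suppose that $Y$ is nonreflexive and $\tau=w$, or that $Y$ is separable and some bounded sequence in $Y$ has no $\tau$-convergent subsequence. Then there is a problem* (4) *with $f=u$, a compact convex $U\subset Y$, a linear cost and a closed target, such that:*

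(*i*) *$\mathcal R$ is compact and $\bar u=0$ is optimal;*

(*ii*) *$\mathcal R$ and $S$ have $\tau$-uniform tangent cones $C^{\mathcal R}$ and $C^S$ at $0$, the first contains the diffuse variations, and* (Q) *holds;*

(*iii*) *the maximum principle fails.*

**Proof.** Take a $\tau$-counterexample from Theorem 3.5 or Theorem 3.7. Put $T=1$, $U=A$, $S=B$, $C^{\mathcal R}=C^A$ and $C^S=C^B$. Since $C^A\cap C^B$ is not contained in a ray, some $\varphi\in Y^*$ takes both signs on it. The reachable set and the set of diffuse variations at $\bar u=0$ both equal $A$. As $A\cap B=\{0\}$, the control $\bar u$ is optimal. Apply Lemma 4.1. □

In Hilbert space, weakly uniform cones are uniform. One might still hope to weaken the norm continuity of $f_x'$. We now show that strong continuity is not enough. Put $H=l_2$.

**Lemma 4.3.** *There is an everywhere Fréchet differentiable map $g:R\times H\to H$, of class $C^\infty$ off the origin, such that*

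(*i*) *$g'$ is bounded, and $p\mapsto g'(p)q$ is continuous for each $q\in R\times H$;*

(*ii*) *$g(0)=0$ and $g'(0)(s,y)=y$;*

(*iii*) *$g(s,y)\ne0$ whenever $|s|\le1$ and $(s,y)\ne0$.*

**Proof.** Take smooth functions $\alpha:R\to[0,1/2]$ and $\beta:R\to[0,1]$ supported in $[-1/4,1/4]$, with $\alpha(0)\ne0$ and $\beta=1$ on the support of $\alpha$. Put
$$\Theta(z)=\big(\alpha(\|z\|^2),\ \beta(\|z\|^2)z_1,\ \beta(\|z\|^2)z_2,\ \dots\big).$$
This map is smooth, $\|\Theta\|\le1$, and $\Theta'$ is bounded. It has no fixed point. Indeed, a fixed point with $\alpha(\|z\|^2)\ne0$ would be a nonzero constant sequence. A fixed point with $\alpha(\|z\|^2)=0$ would be $z=0$, contrary to $\alpha(0)\ne0$.

Let $W_n:H\to H$, $n\ge1$, be linear isometries with mutually orthogonal ranges. Let $\kappa:[0,1]\to[0,\pi/2]$ be smooth, equal to $0$ near $0$ and to $\pi/2$ near $1$. For $|s|\ge e^{-1}$ put $V_s=W_1$. For $|s|=e^{-n-\theta}$, with $n\ge1$ and $\theta\in[0,1]$, put
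$$V_s=\cos\kappa(\theta)\,W_n+\sin\kappa(\theta)\,W_{n+1}.$$
These isometries depend smoothly on $s\ne0$, and $\|dV_s/ds\|\le c/|s|$. Here and below $c$ denotes a constant. Since $\sum_n\|W_n^*h\|^2\le\|h\|^2$, we have $V_s^*h\to0$ as $s\to0$ for every $h\in H$.

Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put $r(0,y)=0$ and, for $s\ne0$,
$$r(s,y)=s^4\,\chi(s^2)\,\chi(\|y\|^2/s^6)\,V_s\,\Theta(V_s^*y/s^4).$$
Define $g(s,y)=y-r(s,y)$.

The map $r$ vanishes outside the set $\{|s|\le2,\ \|y\|\le2|s|^3\}$, so it is smooth off the origin. The bound $\|r\|\le s^4$ shows that its Fréchet derivative at the origin is zero. This gives (*ii*).

On the above set, for $s\ne0$, differentiation yields
$$\|r_y'(s,y)h\|\le c\big(s^{-2}\|y\|\,\|h\|+\|V_s^*h\|\big)\le c\big(2|s|\,\|h\|+\|V_s^*h\|\big),$$
$$\|r_s'(s,y)\|\le c\big(|s|^3+\|y\|/|s|\big)\le4c\,s^2 .$$
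So $r'$ is bounded and tends to zero strongly as $s\to0$. This gives (*i*).

Finally, suppose that $g(s,y)=0$ with $0<|s|\le1$. Then $\|y\|\le s^4\le|s|^3$, so both cut-off factors equal one. Applying $V_s^*$ shows that $V_s^*y/s^4$ is a fixed point of $\Theta$, which is impossible. Since $g(0,y)=y$, (*iii*) follows. □

**Theorem 4.4.** *In the separable Hilbert space $Y=R\times H\times H$ there is a problem* (4) *with a linear cost, a closed subspace $S=C^S$ as target, and an optimal control $\bar u$, such that:*

(*i*) *$f$ satisfies the assumptions of* [12]*, except that its bounded Fréchet derivative $f_x'$ is continuous only for the strong operator topology;*

(*ii*) *$\mathcal R$ is closed, and the diffuse variations generate a closed subspace $C^{\mathcal R}$ that lies in the Clarke tangent cone to $\mathcal R$ and is a Boltyanskii cone to $\mathcal R$;*

(*iii*) (Q) *holds, and the difference of the set of diffuse variations and $S$ has nonempty interior;*

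(*iv*) *the maximum principle fails.*

**Proof.** Write the state as $x=(p,z)$, with $p=(s,y)\in R\times H$ and $z\in H$. Let $U$ be the closed unit ball of $R\times H$, let $T=2$, and consider
$$\dot p=u,\quad\dot z=0\quad\text{on }[0,1],\qquad\qquad\dot p=0,\quad\dot z=g(p)\quad\text{on }(1,2].$$
Put $S=\{z=0\}$ and $\varphi(x)=s$. Assertion (*i*) follows from Lemma 4.3.

The reachable set $\mathcal R=\{(p,g(p)):p\in U\}$ is closed. By Lemma 4.3(*iii*), $\mathcal R\cap S=\{0\}$, so $\bar u=0$ is optimal. The diffuse variations are the vectors $(s,y,y)$ with $(s,y)\in U$. They generate the graph $C^{\mathcal R}$ of $g'(0)$.

The map $(p,g'(0)p)\mapsto(p,g(p))$ is continuous and sends a neighborhood of $0$ in $C^{\mathcal R}$ into $\mathcal R$. It differs from the identity by $o(\|p\|)$. This is the Boltyanskii property. Further, for each $q$, strong continuity gives
$$\frac{g(p+tq)-g(p)}t=\int_0^1g'(p+\theta tq)q\,d\theta\longrightarrow g'(0)q\qquad\text{as }p\to0,\ t\downarrow0 .$$
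Hence $C^{\mathcal R}\subset\hat T_{\mathcal R}(0)$, and (*ii*) is proved.

The difference in (*iii*) contains $\{x:\|z\|\le1\}$. Moreover, $C^{\mathcal R}-S=Y$, and $\varphi$ takes both signs on the line $C^{\mathcal R}\cap S=R\times\{0\}\times\{0\}$. Lemma 4.1 completes the proof. □

**Remark 4.5.** The second part of (*iii*) implies the finite codimensionality condition of Li and Yong (Chapter 4 of [16]). So strong continuity of the derivative cannot replace norm continuity in their maximum principle either. For the same reason, the uniform convergence of variations in hypothesis $(\mathrm H_1)$ of [17] cannot be replaced by pointwise convergence: minimize $s$ on $U$ subject to $g(s,y)=0$.

Theorem 4.4 also complements Bressan's example. In $R^4$, nonseparation fails when one cone is of Clarke type and the other of Boltyanskii type. In $l_2$, it fails even when both cones are of both types.
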